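# On the number of scenarios needed to qualify uncertain cone constraints: sharp dimension-free bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uderzo's efficiency conditions for robust vector optimization use the metric increase property as a constraint qualification. This property involves all scenarios at once. We study how far it can be replaced by a test on $k$-tuples of scenarios, assuming that the scenarios are $L$-Lipschitz and that every tuple increases at rate $\beta$ on a common neighbourhood. No convexity or smoothness is assumed, and the uncertainty set is arbitrary. In a Hilbert space, if $k\beta^2>L^2$, the robust constraint increases at rate $\sqrt{(k\beta^2-L^2)/(k-1)}$. This rate is optimal, and exact penalization can fail when $k\beta^2\le L^2$. Testing all finite tuples suffices exactly in reflexive spaces. A test of fixed length that is stable under additive errors exists exactly in superreflexive spaces. In $\ell_q$, $2\le q<\infty$, the best such test retaining half of the rate amplifies errors by a factor $\exp(\Theta((L/\beta)^q))$ as $L/\beta\to\infty$.

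**Keywords.** Vector optimization; data uncertainty; metric increase; exact penalization; no-dimensional Helly theorem; superreflexivity.

## 1. Introduction

Let $\mathbb X,\mathbb Y,\mathbb Z$ be real Banach spaces, and consider the robust problem
$$
\mathrm{Min}_K\ f(x)\quad\text{subject to}\quad x\in\mathcal R=\{x\in S:\ g(\omega,x)\in C\ \ \forall\omega\in\Omega\}. \tag{$\mathcal P$}
$$
Here $f:\mathbb X\to\mathbb Y$, the convex cone $K\subseteq\mathbb Y$ has nonempty interior, $S\subseteq\mathbb X$ is closed, and $C$ is a closed convex cone with $\{0\}\ne C\ne\mathbb Z$. The nonempty set $\Omega$ carries no structure. The mappings $g(\omega,\cdot):\mathbb X\to\mathbb Z$ are called *scenarios*.

Uderzo [19] studies $(\mathcal P)$ through the mapping $G(x)=g(\Omega,x)$ and the merit function $\nu(x)=\sup_{w\in G(x)}\operatorname{dist}(w,C)$. His constraint qualification, introduced in [18], asks $G$ to be *metrically $C$-increasing* around $\bar x\in\mathcal R$, relative to $S$. This means that, for some $\alpha>1$ and $\delta>0$,
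$$
\forall x\in \mathrm B(\bar x,\delta)\cap S,\ \forall r\in(0,\delta)\quad \exists z\in \mathrm B(x,r)\cap S:\quad \mathrm B(G(z),\alpha r)\subseteq \mathrm B(G(x)+C,r). \tag{1}
$$
The supremum of such $\alpha$ is denoted by $\operatorname{inc}G$.

If $G$ is also lower semicontinuous, (1) has the following consequences for every $0<\sigma<\operatorname{inc}G-1$ [19, Lemma 3.4, Propositions 3.5 and 3.7].

- *Error bound.* One has $\operatorname{dist}(x,\mathcal R)\le\nu(x)/\sigma$ for $x\in S$ near $\bar x$.
- *Exact penalization.* Let $f$ be $K$-Lipschitz near $\bar x$, that is, $f(x)-f(x')+\ell_f\|x-x'\|e\in K$ there, with $e\in\operatorname{int}K$ and $\|e\|\le1$. If $\bar x$ is locally weakly efficient for $(\mathcal P)$, then it is so for $f+\ell\nu e$ on $S$ whenever $\ell\ge\ell_f/\sigma$.

All the first-order conditions of [19] assume (1). Since (1) concerns the whole of $\Omega$, we ask whether it can be replaced by the following test.

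> $(\mathcal T_k)$ There are $\beta,\delta>0$ such that, for all $\omega_1,\dots,\omega_k\in\Omega$, the mapping $x\mapsto(g(\omega_1,x),\dots,g(\omega_k,x))$ satisfies (1) with $\alpha=1+\beta$, for the cone $C^k$ and the maximum norm on $\mathbb Z^k$.

Throughout, all scenarios are $L$-Lipschitz. We obtain three answers, each with a matching lower bound.

1. In Hilbert spaces, the least $k$ that always suffices is $\lfloor L^2/\beta^2\rfloor+1$. The optimal values of $\operatorname{inc}G$ and of the penalty parameter are found as well (Theorem 3.3, Corollary 3.4 and Proposition 4.1).
2. Passing all the tests with the same $\beta,\delta$ always suffices if and only if $\mathbb X$ is reflexive (Theorems 3.2 and 4.2).
3. A test of fixed length tolerates additive errors if and only if $\mathbb X$ is superreflexive. In $\ell_q$, $q\ge2$, errors can be amplified exponentially in $(L/\beta)^q$, however large $k$ is, and this order is optimal (Theorems 3.5, 4.4 and 4.5).

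Reduction to small subsystems is classical under generalized convexity; see, for instance, Ehrgott and Nickel [5]. The closest earlier results are the no-dimensional Helly theorems. They state that if any $k$ members of a finite family of convex subsets of the unit ball meet, then some point lies within $\varepsilon_k$ of all members, where $\varepsilon_k\to0$. Adiprasito, Bárány, Mustafa and Terpai [1] obtained $\varepsilon_k=k^{-1/2}$ in Euclidean spaces. Ivanov treated uniformly convex spaces [6] and then identified nontrivial Rademacher type as the exact condition [7]. Ivanov and Kadets [8] studied the optimality of the rates.

These theorems apply to our question when the admissible points $z$ form a convex set for each scenario. For Lipschitz scenarios these sets need not be convex or even weakly closed, and our proofs must change the base point and the radius repeatedly. The answers also differ. Convex data show no amplification of errors, and nontrivial type no longer suffices for finite families of Lipschitz scenarios (Corollary 4.6). We know of no earlier dimension-free result for general Lipschitz scenarios.

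Section 2 reduces the question to scalar functions and recalls the tools used. Section 3 proves the sufficient conditions, and Section 4 the lower bounds.

We write $\mathrm B(x,r)$ for a closed ball, $\mathbb B$ for the closed unit ball, and $\mathrm B(A,r)=\{w:\operatorname{dist}(w,A)\le r\}$. The cone $C^\ominus$ consists of the continuous linear functionals that are nonpositive on $C$. The indicator function of $S$ is $\iota_S$. The symbols $\widehat\partial$ and $\partial$ denote the Fréchet and the convex subdifferential.

## 2. Preliminary tools

Fix an open set $U$ meeting $S$, and put $d_U(x)=\operatorname{dist}(x,\mathbb X\setminus U)$. From now on, $\mathcal H$ is a nonempty family of $L$-Lipschitz real functions on $\mathbb X$.

**Definition 2.1 (Joint decrease).** The family $\mathcal H$ has property $\mathcal D(\beta,\tau)$, with *rate* $\beta\ge0$ and *tolerance* $\tau\ge0$, if
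$$
\inf_{z\in \mathrm B(x,r)\cap S}\ \sup_{h\in\mathcal H}\,[h(z)-h(x)]\le-\beta r+\tau\qquad\forall x\in S\cap U,\ \forall r\in(0,d_U(x)). \tag{2}
$$
It has property $\mathcal D_k(\beta,\tau)$ if every subfamily with at most $k$ members has $\mathcal D(\beta,\tau)$. A single function is regarded as a family with one member.

To verify (2) at a given point $x_0$, we may subtract constants and assume that $h(x_0)=0$ for all $h$. The function
$$
\Phi=\sup_{h\in\mathcal H}h \tag{3}
$$
is then finite and $L$-Lipschitz, and the left side of (2) at $x_0$ is $\inf_{\mathrm B(x_0,r)\cap S}\Phi$.

**Lemma 2.2.** *Let $U$ be the open ball of radius $\delta$ centred at $\bar x$, and let*
$$
\mathcal H=\{\langle z^*,g(\omega,\cdot)\rangle:\ \omega\in\Omega,\ z^*\in C^\ominus,\ \|z^*\|=1\}.
$$

*(i) If $(\mathcal T_k)$ holds with constants $\beta,\delta$, then $\mathcal H$ has $\mathcal D_k(\beta,0)$.*

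*(ii) If $\mathcal H$ has $\mathcal D(\beta,0)$ with $\beta>0$, then $\operatorname{inc}G\ge1+\beta$.*

*Proof.* One has $\operatorname{dist}(w,C)=\sup\{\langle z^*,w\rangle: z^*\in C^\ominus,\ \|z^*\|\le1\}$. Hence $\mathrm B(g(\omega,z),\alpha r)\subseteq \mathrm B(g(\omega,x)+C,r)$ holds exactly when
$$
\langle z^*,g(\omega,z)-g(\omega,x)\rangle\le-(\alpha-1)r\quad\text{for all unit }z^*\in C^\ominus .
$$
This gives (i).

For (ii), let $1<\alpha<1+\beta$, $x\in \mathrm B(\bar x,\delta/2)\cap S$ and $0<r<\delta/2$. A single $z\in \mathrm B(x,r)\cap S$ satisfies the displayed inequality for all $\omega$. Thus the closed set $\mathrm B(G(x)+C,r)$ contains every ball $\mathrm B(g(\omega,z),\alpha r)$. The union of these balls is dense in $\mathrm B(G(z),\alpha r)$. ∎

We use two standard facts.

*Ekeland's principle.* Let $\varphi$ be lower semicontinuous and bounded below on a complete metric space, let $\varphi(x_0)<\infty$, and let $s>0$. Then some $x_1$ with $\varphi(x_1)+s\,d(x_1,x_0)\le\varphi(x_0)$ minimizes $\varphi+s\,d(\cdot,x_1)$.

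*Fuzzy sum rule* [15, Theorem 2.33]. Let $\mathbb X$ be reflexive, $\varphi$ lower semicontinuous, and $\theta$ convex and Lipschitz. Suppose that $\varphi+\theta$ has a finite local minimum at $\bar z$. Then, for every $\gamma>0$, there are $z',z''\in \mathrm B(\bar z,\gamma)$, $\xi\in\widehat\partial\varphi(z')$ and $\zeta\in\partial\theta(z'')$ with $\|\xi+\zeta\|\le\gamma$.

For a Lipschitz function $\varphi$, define
$$
P(\varphi)=\operatorname{cl}\bigcup_{x\in S\cap U}\widehat\partial(\varphi+\iota_S)(x),
$$
where the closure is taken in norm.

**Lemma 2.3.** *If $\mathbb X$ is reflexive, a Lipschitz function $\varphi$ has $\mathcal D(\beta,0)$ if and only if $\operatorname{dist}(0,P(\varphi))\ge\beta$.*

*Proof.* If $x^*\in\widehat\partial(\varphi+\iota_S)(x)$, then $\inf_{\mathrm B(x,r)\cap S}\varphi\ge\varphi(x)-\|x^*\|r-o(r)$. This proves necessity.

Suppose now that (2) fails at $(x,r)$, so that its left side is $-\beta'r$ with $0\le\beta'<\beta$. Fix $s\in(\beta',\beta)$. Ekeland's principle on $\mathrm B(x,r)\cap S$ gives $x_1$ with $\|x_1-x\|\le\beta'r/s<r$ that locally minimizes $\varphi+\iota_S+s\|\cdot-x_1\|$. The sum rule then gives an element of $P(\varphi)$ of norm less than $\beta$. ∎

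We also need James's criteria [9, 10]. If $\mathbb X$ is not reflexive, there are infinite sequences $(x_j)$ and $(x_i^*)$ in the unit balls of $\mathbb X$ and $\mathbb X^*$ such that
$$
\langle x_i^*,x_j\rangle=\tfrac34\quad(i\le j),\qquad \langle x_i^*,x_j\rangle=0\quad(i>j). \tag{4}
$$
If $\mathbb X$ is not superreflexive, there are such sequences of every finite length.

## 3. Qualification conditions via finitely many scenarios

The next lemma follows a subgradient through a Lipschitz perturbation. Its proof adapts the penalization of a segment used in Zagrodny's mean value theorem [20]. It is essential that $r_0$ does not depend on $v$ or $\psi$.

**Lemma 3.1.** *Let $\mathbb X$ be reflexive, $\varphi$ Lipschitz, $x\in S\cap U$, $x^*\in\widehat\partial(\varphi+\iota_S)(x)$ and $\ell,\eta>0$. There is $r_0>0$ such that, for every $r\in(0,r_0)$, every $v\in\mathbb B$ and every $\ell$-Lipschitz function $\psi$, some $\xi\in\mathbb X^*$ satisfies*
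$$
x^*+\xi\in P(\varphi+\psi),\qquad\|\xi\|\le\ell+\eta,\qquad\langle\xi,v\rangle\ge\frac{\psi(x+rv)-\psi(x)}r-\eta .
$$

*Proof.* Put $u=\varphi+\iota_S-\varphi(x)-\langle x^*,\cdot-x\rangle$. Choose $R>0$ such that $\mathrm B(x,R)\subseteq U$ and $u\ge-\frac\eta4\|\cdot-x\|$ on this ball. Set $r_0=R/(16\ell/\eta+8)$.

Given $r,v,\psi$, we may assume that $\psi(x)=0$. Define
$$
a=\frac{\psi(x+rv)}r-\frac\eta2,\qquad \Theta(z,t)=\Big(\ell+\frac\eta2\Big)\|z-x-tv\|-at,\qquad\theta(z)=\min_{0\le t\le r}\Theta(z,t).
$$
The function $\theta$ is convex and $(\ell+\eta/2)$-Lipschitz. For $z\in \mathrm B(x,R)$ and $t\in[0,r]$,
$$
u(z)+\psi(z)+\Theta(z,t)\ge\psi(x+tv)-at+\frac\eta4\big(\|z-x-tv\|-r\big). \tag{5}
$$

Let $E=\{z\in \mathrm B(x,R):(u+\psi+\theta)(z)\le0\}$, a set containing $x$. Since $\psi(x+tv)-at\ge-(2\ell+\eta/2)r$, inequality (5) at a minimizing $t$ gives
$$
\|z-x\|\le(8\ell/\eta+4)r<R/2\qquad\forall z\in E.
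$$
At $t=r$, it gives $\Theta(z,r)-\theta(z)\ge\eta r/4$ on $E$. We may therefore fix $\gamma\in(0,\min\{\eta/4,R/2\})$ such that $\theta<\Theta(\cdot,r)$ on $\mathrm B(E,\gamma)$.

By Ekeland's principle, some $\bar z\in E$ minimizes $u+\psi+\theta+\gamma\|\cdot-\bar z\|$ on $\mathrm B(x,R)$. The sum rule yields $z',z''\in \mathrm B(\bar z,\gamma)$, $\xi\in\widehat\partial(u+\psi)(z')$ and $\zeta\in\partial\theta(z'')$ with $\|\xi+\zeta\|\le2\gamma\le\eta/2$. This proves the first two assertions.

The minimum defining $\theta(z'')$ is attained at some $t<r$. Hence $\theta(z''+sv)\le\theta(z'')-as$ for small $s>0$, and so $\langle\zeta,v\rangle\le-a$. Thus $\langle\xi,v\rangle\ge a-\eta/2$, as required. ∎

Taking $v=0$ gives, for every $\ell$-Lipschitz $\psi$,$$
\operatorname{dist}(x^*,P(\varphi+\psi))\le\ell\qquad\forall x^*\in P(\varphi). \tag{6}
$$

In the next proof, weight is moved gradually from $\Phi$ to members of $\mathcal H$. The members are chosen to keep a subgradient small, in the manner of Blackwell's approachability argument [3].

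**Theorem 3.2 (Finite subfamilies in reflexive spaces).** *Suppose that:*

*(i) $\mathbb X$ is reflexive;*

*(ii) every function in $\operatorname{conv}\mathcal H$ has $\mathcal D(\beta,0)$.*

*Then $\mathcal H$ has $\mathcal D(\beta,0)$. Hypothesis (ii) holds, in particular, if $\mathcal H$ has $\mathcal D_k(\beta,0)$ for all $k$.*

*Proof.* The last assertion is immediate from (2). Assume that the conclusion fails at $x_0$, and form $\Phi$ as in (3). Lemma 2.3 gives $x_0^*\in P(\Phi)$ with $\|x_0^*\|<\beta$. For $t\in[0,1]$, set
$$
Q(t)=\operatorname{cl}\bigcup_{h\in\operatorname{conv}\mathcal H}P\big((1-t)\Phi+th\big).
$$
By (6), $Q$ is $2L$-Lipschitz for the Hausdorff distance, so its graph is closed. Moreover, $x_0^*\in Q(0)$, and all elements of $Q(1)$ have norm at least $\beta$.

We claim that, given $x^*\in Q(t)$, $0<s\le1-t$, $v\in\mathbb B$ and $\eta>0$, there is $y^*\in Q(t+s)$ with
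$$
\|y^*-x^*\|\le2Ls+\eta,\qquad\langle y^*-x^*,v\rangle\ge-\eta. \tag{7}
$$
As $\eta$ is arbitrary, it suffices to treat $x^*\in\widehat\partial((1-t)\Phi+th+\iota_S)(x)$, with $x\in S\cap U$ and $h\in\operatorname{conv}\mathcal H$. Take an $r$ admissible in Lemma 3.1 for the constants $2Ls$ and $\eta/2$. Choose $h'\in\mathcal H$ with $h'(x+rv)\ge\Phi(x+rv)-\eta r/2$. The function $\psi=s(h'-\Phi)$ is $2Ls$-Lipschitz and nonpositive, so $\psi(x+rv)-\psi(x)\ge-\eta r/2$. Lemma 3.1 now gives (7).

By Troyanski's theorem [17], the reflexive space $\mathbb X^*$ has an equivalent norm $|\cdot|$ that is Fréchet differentiable off the origin. Thus $N(x^*)=|x^*-x_0^*|^2$ is Fréchet differentiable everywhere. Choose $\varepsilon>0$ such that $N(x^*)\le\varepsilon$ implies $\|x^*\|<\beta$, and choose $0<\gamma<\varepsilon/(1+2L)$.

Apply Ekeland's principle to $N(x^*)-\varepsilon t$ on the graph of $Q$, starting from $(0,x_0^*)$. We obtain a point $(t,x^*)$ of the graph such that $N(x^*)\le\varepsilon t$ and
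$$
\varepsilon s\le N(y^*)-N(x^*)+\gamma\big(s+\|y^*-x^*\|\big)\qquad\text{for }0\le s\le1-t,\ y^*\in Q(t+s).
$$
In particular $\|x^*\|<\beta$, so $t<1$.

By reflexivity, $\mathrm DN(x^*)=-\mu v$ for some $\mu\ge0$ and $v\in\mathbb B$. Taking $y^*$ from (7) with $\eta=s^2$, we get $\varepsilon s\le\gamma(1+2L)s+o(s)$ as $s\downarrow0$. This contradicts the choice of $\gamma$. ∎

**Theorem 3.3 (The exact rate in Hilbert spaces).** *Suppose that:*

*(i) $\mathbb X$ is a Hilbert space;*

*(ii) $\mathcal H$ has $\mathcal D_k(\beta,0)$, where $L/\sqrt k<\beta\le L$.*

*Then $\mathcal H$ has $\mathcal D(\beta_*,0)$, with*
$$
\beta_*=\sqrt{\frac{k\beta^2-L^2}{k-1}}. \tag{8}
$$

*Proof.* Identify $\mathbb X^*$ with $\mathbb X$ and put
$$
s_m=\inf\{\operatorname{dist}(0,P(h_1+\dots+h_m)):\ h_1,\dots,h_m\in\mathcal H\},
$$
where repetitions are allowed. By Lemma 2.3, $s_m\le mL$ and $s_k\ge k\beta$. We first show that
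$$
s_{m-1}^2\le\Big(1-\frac2m\Big)s_m^2+L^2\qquad\forall m>k. \tag{9}
$$

Write $s=s_m$ and let $\eta>0$. Choose $\varphi=h_1+\dots+h_m$, $x\in S\cap U$ and $x^*\in\widehat\partial(\varphi+\iota_S)(x)$ with $\|x^*\|\le s+\eta$. By Lemma 2.3, $\varphi$ has $\mathcal D(s,0)$. Hence, for all small $r>0$, there is $v\in\mathbb B$ with $x+rv\in S$ and
$$
r\langle x^*,v\rangle-\eta r\le\varphi(x+rv)-\varphi(x)\le-(s-\eta)r .
$$
Consequently $\langle x^*,v\rangle\le-s+2\eta$, which gives $\|x^*+sv\|^2\le6s\eta+\eta^2$.

Furthermore, some index $i$ satisfies $h_i(x+rv)-h_i(x)\le-(s-\eta)r/m$. For small $r$, Lemma 3.1 with $\psi=-h_i$ provides $\xi$ such that
$$
x^*+\xi\in P(\varphi-h_i),\qquad\|\xi\|\le L+\eta,\qquad\langle\xi,v\rangle\ge\frac{s-\eta}m-\eta .
$$
Thus $\langle x^*,\xi\rangle\le-s^2/m+o(1)$ as $\eta\downarrow0$. Expanding the right side of $s_{m-1}^2\le\|x^*+\xi\|^2$ proves (9).

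Inequality (9) says that $(s_m^2-mL^2)/(m(m-1))$ is nondecreasing for $m\ge k$. At $m=k$ this quantity is at least $\beta_*^2$. Since $\beta_*\le L$, it follows that $s_m\ge m\beta_*$ for all $m\ge k$.

Therefore $\operatorname{dist}(0,P(h))\ge\beta_*$ for every convex combination $h$ with rational weights. By (6), the same holds for all $h\in\operatorname{conv}\mathcal H$. Lemma 2.3 and Theorem 3.2 give the conclusion. ∎

**Corollary 3.4 (Weak efficiency via $k$ scenarios).** *Let $\bar x$ be a locally weakly efficient solution of $(\mathcal P)$. Suppose that:*

*(i) $\mathbb X$ is a Hilbert space and all scenarios are $L$-Lipschitz;*

*(ii) $(\mathcal T_k)$ holds with $k\beta^2>L^2$;*

*(iii) $f$ is $K$-Lipschitz near $\bar x$, with constant $\ell_f$ and vector $e$.*

*Then $\operatorname{inc}G\ge1+\beta_*$, and $\bar x$ is locally weakly efficient for $f+\ell\nu e$ on $S$ for every $\ell>\ell_f/\beta_*$.*

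*Proof.* Necessarily $\beta\le L$, so Lemma 2.2 and Theorem 3.3 give the first assertion. The scenarios are continuous, hence $G$ is lower semicontinuous. The penalization result recalled in Section 1 gives the second assertion. ∎

In particular, (i) and (ii) can replace the metric increase hypothesis in the efficiency conditions of [19].

**Remark 1.** The tuples in $(\mathcal T_k)$ cannot be replaced by the sets of their values. Let $a_1,\dots,a_n$, $n\ge4$, be equally spaced unit vectors of $\mathbb R^2$, and let $\cos(2\pi/n)<c<\cos(\pi/n)$. Take $C=(-\infty,0]$ and $g(i,x)=\langle a_i,x\rangle-c\|x\|$.

The maximum of a proper subfamily is $\|x\|$ times a piecewise smooth function of the angle. That function takes a negative value and has only simple zeros. The maximum therefore has descent slope bounded away from zero, and the corresponding set-valued mapping satisfies (1) by Ekeland's principle. The maximum of the whole family is least at $0$, so $G$ does not satisfy (1) there. The rates of the subfamilies depend on $n$ in this example.

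We now allow a positive tolerance. Consider the inequality
$$
\|a\|^q+\|b\|^q\ge2^{1-q}\big(\|a+b\|^q+\kappa\|a-b\|^q\big)\qquad\forall a,b\in\mathbb X, \tag{10}
$$
with $2\le q<\infty$ and $0<\kappa\le1$. In $\ell_q$ it holds with $\kappa=1$, by Clarkson's inequality. By Pisier's theorem [16], every superreflexive space satisfies it for some $q,\kappa$ after renorming.

The next proof combines greedy selection, as in Jones [13], with the fact that uniform convexity straightens nearly extremal paths, as exploited in [2].

**Theorem 3.5 (Tests with a tolerance).** *Let $0<\beta\le L$, $\tau\ge0$ and $0<\varepsilon<1$. Suppose that:*

*(i) $\mathbb X$ satisfies (10);*

*(ii) $k\ge\kappa^{-1}(16/\varepsilon)^{q-1}(2L/\beta)^q$;*

*(iii) $\mathcal H$ has $\mathcal D_k(\beta,\tau)$.*

*Then $\mathcal H$ has $\mathcal D\big((1-\varepsilon)\beta,\,2^{10k/\varepsilon}\tau\big)$.*

*Proof.* Fix $x_0\in S\cap U$ and $0<r<d_U(x_0)$, and form $\Phi$ as in (3). We may assume that $\inf_{\mathrm B(x_0,r)\cap S}\Phi>-(1-\varepsilon)\beta r$. It then suffices to prove $\beta r\le2^{10k/\varepsilon}\tau$, because in that case $z=x_0$ verifies the required inequality.

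Let $p=q/(q-1)$. For $t>0$, $x\in S$ and an $L$-Lipschitz function $\varphi$, put
$$
c_t(a)=\frac{\beta\|a\|^q}{q\,t^{q-1}},\qquad m_t(\varphi,x)=\frac1t\sup_{y\in S}\big[\varphi(x)-\varphi(y)-c_t(y-x)\big]\ge0 .
$$
The bracket is negative when $\|y-x\|>2Lt/\beta$. We shall use the identity
$$
\sup_{d\ge0}\Big[\rho d-\frac{\mu d^q}{q\,t^{q-1}}\Big]=\frac{\mu t}p\Big(\frac\rho\mu\Big)^p\qquad(\rho,\mu>0). \tag{11}
$$

*Initial state.* Apply Ekeland's principle to $\Phi$ on $\mathrm B(x_0,r)\cap S$ with $s=(1-\varepsilon/2)\beta$. The resulting point $x_1$ satisfies $\|x_1-x_0\|\le(1-\varepsilon/2)r$. Put $t_0=\varepsilon\beta r/(8L)$, so that $2Lt_0/\beta=\varepsilon r/4$. By (11),
$$
m_{t_0}(\Phi,x_1)\le E_0:=\frac\beta p\Big(1-\frac\varepsilon2\Big).
$$

*One step.* Set $\Delta=\varepsilon\beta/(8pk)$. Suppose that $h_1,\dots,h_j\in\mathcal H$ have been chosen, with $0\le j<k$, and let
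$$
\varphi_j=\Big(1-\frac jk\Big)\Phi+\frac1k\sum_{i\le j}h_i.
$$
This function is $L$-Lipschitz. Suppose also that $m_{2t}(\varphi_j,x)\le E$. We pass from the scale $2t$ to the scale $t$ in one of two ways.

(a) If $m_t(\varphi_j,x)\le E-\Delta$, keep $j$ and $x$, and replace $E$ by $E-\Delta$.

(b) Otherwise, choose $z\in S$ with
$$
\varphi_j(x)-\varphi_j(z)-c_t(z-x)\ge\max\{0,t(E-\Delta)\}.
$$
Then $\|z-x\|\le2Lt/\beta$. With $w=2z-x$, inequality (10) gives
$$
c_t(z-x)+c_t(y-z)\ge c_{2t}(y-x)+\kappa c_{2t}(y-w).
$$
Together with $m_{2t}(\varphi_j,x)\le E$, this yields
$$
\varphi_j(z)-\varphi_j(y)-c_t(y-z)\le t(E+\Delta)-\kappa c_{2t}(y-w)\qquad\forall y\in S. \tag{12}
$$
Choose $h_{j+1}\in\mathcal H$ with $h_{j+1}(w)\ge\Phi(w)-kt\Delta$. The function $\psi=(h_{j+1}-\Phi)/k$ is nonpositive and $2L/k$-Lipschitz, so
$$
\psi(z)-\psi(y)\le t\Delta+\frac{2L}k\|y-w\|. \tag{13}
$$
By (11) and hypothesis (ii),
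$$
\frac{2L}k\|y-w\|-\kappa c_{2t}(y-w)\le\frac{2t\kappa\beta}p\Big(\frac{2L}{k\kappa\beta}\Big)^p\le t\Delta .
$$
Adding (12) and (13) therefore gives $m_t(\varphi_{j+1},z)\le E+3\Delta$. Replace $(j,x,E)$ by $(j+1,z,E+3\Delta)$.

*Termination.* Start from $j=0$, the point $x_1$, the scale $t_0$ and the bound $E_0$. At all times
$$
0\le E\le E_0+3k\Delta=\frac\beta p\Big(1-\frac\varepsilon8\Big).
$$
Steps of type (b) add at most $3k\Delta$ to $E$ in total, so there are at most $8k/\varepsilon$ steps of type (a). Hence we reach $j=k$ at a scale $t\ge2^{-9k/\varepsilon}t_0$.

The total displacement from $x_1$ is at most $2Lt_0/\beta=\varepsilon r/4$. The final point $x$ thus satisfies $d_U(x)>\varepsilon r/4\ge t$. Since $\varphi_k$ is the average of $h_1,\dots,h_k$, hypothesis (iii) at radius $t$ gives
$$
m_t(\varphi_k,x)\ge\frac\beta p-\frac\tau t.
$$
Comparing this with the bound on $E$ and using $p\le2$, we get $\tau\ge\varepsilon\beta t/16$. Finally, (ii) implies $k\ge64L/(\beta\varepsilon)$, whence
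$$
\beta r\le\frac{128L}{\beta\varepsilon^2}\,2^{9k/\varepsilon}\tau\le\frac{2k}\varepsilon\,2^{9k/\varepsilon}\tau\le2^{10k/\varepsilon}\tau .\qquad∎
$$

## 4. Lower bounds via linear scenarios and trees

In all the examples, $S=\mathbb X$, $\bar x=0$, $\mathbb Y=\mathbb Z=\mathbb R$, $K=[0,\infty)$, $e=1$ and $C=(-\infty,0]$. Thus $\mathcal H$ is the family of scenarios itself, and $\nu=\max\{0,\Phi\}$.

The first result uses the orthogonal configuration familiar from the convex theory. It shows that no constant in Corollary 3.4 can be improved.

**Proposition 4.1.** *(i) Let $L/\sqrt k<\beta\le L$. There is a problem on $\ell_2$, with linear $L$-Lipschitz scenarios satisfying $(\mathcal T_k)$ with rate $\beta$, for which $\operatorname{inc}G=1+\beta_*$ and exact penalization fails for every $\ell<\ell_f/\beta_*$.*

*(ii) Let $2\le q<\infty$ and $0<\beta\le Lk^{-1/q}$. There is a problem on $\ell_q$, with a linear objective and linear $L$-Lipschitz scenarios satisfying $(\mathcal T_k)$ with rate $\beta$, for which there is no local error bound and no penalty parameter is exact.*

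*Proof.* (i) Index the coordinates by $0,1,2,\dots$. Let $c=\sqrt{L^2-\beta_*^2}$ and $g(i,x)=-\beta_*x_0-cx_i$ for $i\ge1$. By (8), $\beta^2=\beta_*^2+c^2/k$. For a set $A$ of $k$ positive integers, the scenarios indexed by $A$ therefore decrease at rate $\beta$ along the unit vector
$$
\beta^{-1}\Big(\beta_*e_0+\frac ck\sum_{i\in A}e_i\Big).
$$
Since $x_i\to0$, we have $\Phi(x)\ge-\beta_*x_0$. Condition (1) at $x=0$ requires $\Phi(z)\le-(\alpha-1)r$, so $\operatorname{inc}G\le1+\beta_*$. Theorem 3.3 gives equality.

The objective $f(x)=x_0$ has $\ell_f=1$ and is minimized on $\mathcal R$ at $0$. However, $(f+\ell\nu)(-te_0)=t(\ell\beta_*-1)<0$ for $t>0$ and $\ell<1/\beta_*$.

(ii) Let $g(i,x)=-Lx_i$ for $i\ge1$, and let $f(x)=\sum_ix_i/i$. The unit vectors $k^{-1/q}\sum_{i\in A}e_i$ verify $(\mathcal T_k)$. The set $\mathcal R$ is the positive cone, on which $0$ minimizes $f$. At $x=-t(e_1+\dots+e_n)$,
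$$
\nu(x)=Lt,\qquad\operatorname{dist}(x,\mathcal R)=tn^{1/q},\qquad f(x)=-t\sum_{i\le n}\frac1i .
$$
Choose $n$ large and then let $t\downarrow0$. ∎

**Remark 2.** The following modification turns a failure of joint decrease into a failure of penalization. Suppose that all members of $\mathcal H$ vanish at $0$ and that $\Phi\ge0$. Suppose also that there are $x^*\in\mathbb X^*$, $c>0$ and nonzero points $y_n\to0$ with $\Phi(y_n)=0$ and $\langle x^*,y_n\rangle\ge c\|y_n\|$.

Add $\gamma\min\{\|x\|,1\}^2$, with $\gamma>0$, to every member. Lipschitz constants and rates change by at most $2\gamma$. Now $\mathcal R=\{0\}$ and $\nu(y_n)=\gamma\|y_n\|^2$ for large $n$. Hence there is no local error bound, and no penalty parameter is exact for $f=-x^*$.

**Theorem 4.2 (Reflexivity is necessary).** *On every nonreflexive Banach space there is a sequence of $3$-Lipschitz scenarios that has $\mathcal D_k(1/2,0)$ on $U=\mathbb X$ for all $k$, but for which (1), the local error bound and exact penalization of some linear objective all fail.*

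*Proof.* Take infinite sequences as in (4), and let $x^*$ be a weak\* cluster point of $(x_i^*)$. Then $x^*$ vanishes at every $x_j$.

The functionals $h_i=x^*-x_i^*$ are $2$-Lipschitz, and $h_1,\dots,h_n$ decrease at rate $3/4$ along $x_n$. For each $x$, zero is a cluster point of $(h_i(x))_i$, so $\Phi\ge0$. Also $\Phi(x_1/n)=0$.

Apply Remark 2 with $y_n=x_1/n$, the functional $x_1^*$ and $\gamma=1/8$. The new supremum is still least at $0$, which excludes (1). ∎

The remaining examples are nonconvex. They map a tree into a hyperplane of $\mathbb R^{2k}$, in the spirit of the Lipschitz quotients of trees constructed in [12].

Let $T_{k,N}$ be the vertex set of the rooted tree of depth $N$ in which every vertex of depth less than $N$ has one outgoing edge for each $k$-element set $A\subseteq\{1,\dots,2k\}$. Write $o$ for the root, $d$ for the graph distance and $|a|=d(o,a)$. Write $c\preceq a$ when $c$ lies on the path from $o$ to $a$.

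**Lemma 4.3.** *Let $\lambda\ge1$, and suppose that $J:T_{k,N}\to\mathbb X$ satisfies $J(o)=0$ and*
$$
d(a,b)/\lambda\le\|J(a)-J(b)\|\le d(a,b)\qquad\forall a,b\in T_{k,N}.
$$
*Let $U$ be the open ball of radius $N/\lambda$ centred at $0$. Then there are $(2\lambda+1)$-Lipschitz functions $h_1,\dots,h_{2k}$ that vanish at $0$, have a nonnegative sum, and have $\mathcal D_k(1,1)$. If they have $\mathcal D(\beta',\tau')$, then $\tau'\ge\beta'N/\lambda$.*

*Proof.* Put $u_i(o)=0$. Along an outgoing edge labelled $A$, let $u_i$ decrease by $1$ if $i\in A$ and increase by $1$ otherwise. Then $\sum_iu_i=0$.

Each $u_i\circ J^{-1}$ is $\lambda$-Lipschitz on the finite set $V=J(T_{k,N})$. Let $\tilde u_i$ be a $\lambda$-Lipschitz extension to $\mathbb X$, and define
$$
h_i=\tilde u_i+(\lambda+1)\operatorname{dist}(\cdot,V).
$$
Given $x$, let $J(a)$ be a nearest point of $V$, at distance $\rho$. On the segment from $x$ to $J(a)$, the distance to $V$ decreases at unit speed. Hence every $h_i$ decreases at speed at least $1$. In particular, $\sum_ih_i(x)\ge\sum_iu_i(a)=0$.

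Now let $\|x\|+r<N/\lambda$, and let $A$ have $k$ elements. If $r\le\rho$, the segment supplies the required decrease. If $r>\rho$, move to $J(a)$ and then follow $n=\lfloor r-\rho\rfloor$ edges labelled $A$. These edges exist because
$$
|a|+n\le\lambda(\|x\|+\rho)+r-\rho\le\lambda(\|x\|+r)<N .
$$
The endpoint lies in $\mathrm B(x,r)$, and each $h_i$ with $i\in A$ has decreased by at least $\rho+n\ge r-1$. This proves $\mathcal D_k(1,1)$.

Finally, $\max_ih_i\ge0$. Property $\mathcal D(\beta',\tau')$ at $x=0$ therefore forces $\beta'r\le\tau'$ for all $r<N/\lambda$. ∎

The embeddings used in the next two proofs go back to Bourgain [4]; see also Matoušek [14]. We verify their estimates for completeness.

**Theorem 4.4 (Exponential amplification of the tolerance).** *Let $2\le q<\infty$, let $L\ge27\beta>0$, and let $k$ be any positive integer. There are $2k$ $L$-Lipschitz functions on $\ell_q$, an open ball $U$ and $\tau>0$ such that $\mathcal D_k(\beta,\tau)$ holds, whereas $\mathcal D(\beta',\tau')$ can hold only if*
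$$
\tau'\ge\frac{\beta'}\beta\,\exp\Big(\frac12\Big(\frac L{9\beta}\Big)^q\Big)\,\tau .
$$

*Proof.* By scaling the functions, we may assume that $\beta=1$. Put $y=L/9\ge3$, $N=\lfloor\exp(y^q-1)\rfloor$ and $p=q/(q-1)$. Assign distinct unit basis vectors $e_c$ to the vertices of $T_{k,N}$, and set
$$
J(a)=\frac1y\sum_{o\ne c\preceq a}(|a|-|c|+1)^{1/p}e_c .
$$
Since $j^{1/p}-(j-1)^{1/p}\le j^{-1/q}$, adjacent vertices have images at distance at most $(1+\ln N)^{1/q}/y\le1$.

For distinct $a,b$, one of the two paths from their last common ancestor has length $m\ge d(a,b)/2$. The coordinates on that path give
$$
\|J(a)-J(b)\|\ge\frac1y\Big(\sum_{j=1}^mj^{q-1}\Big)^{1/q}\ge\frac m{y\,q^{1/q}}\ge\frac{d(a,b)}{3y}.
$$
Lemma 4.3 applies with $\lambda=3y$ and $\tau=1$, since $2\lambda+1\le L$. As $y\ge3$ and $q\ge2$,
$$
\frac N\lambda\ge\frac{\exp(y^q-1)}{6y}\ge\exp(y^q/2).\qquad∎
$$

**Remark 3.** Fix $q\ge2$ and require that half of the rate be retained in $\ell_q$. By Theorem 3.5 and Proposition 4.1(ii), the number of scenarios needed has order $(L/\beta)^q$. By Theorems 3.5 and 4.4, the least amplification factor, optimized over $k$, is $\exp(\Theta((L/\beta)^q))$ as $L/\beta\to\infty$.

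This amplification is caused by nonconvexity. Let $\mathcal H$ be a finite family of convex functions with $\mathcal D_k(\beta,\tau)$, on a space of nontrivial type. Apply the theorems of [1, 7] to the convex sets
$$
\{z\in \mathrm B(x,r):h(z)-h(x)\le-\beta r+\tau+\eta\},\qquad h\in\mathcal H,
$$
and let $\eta\downarrow0$. For large $k$ this gives $\mathcal D(\beta-2L\varepsilon_k,\tau)$, with the same tolerance.

**Theorem 4.5 (Stable tests characterize superreflexivity).** *For a Banach space $\mathbb X$, the following are equivalent:*

*(i) $\mathbb X$ is superreflexive;*

*(ii) whenever $0<\beta'<\beta\le L$, there are $k$ and $M$ such that $\mathcal D_k(\beta,\tau)$ implies $\mathcal D(\beta',M\tau)$, for all $S$, $U$, $\tau\ge0$ and all families of $L$-Lipschitz functions.*

*If (i) fails, then (ii) fails for $L=9$, $\beta=1$ and every $\beta'\in(0,1)$, already with $S=\mathbb X$ and finite families.*

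*Proof.* Assume (i), and let $|\cdot|$ be an equivalent norm satisfying (10). Given $b>1$, choose $\eta>0$ so small that $\|x\|'=(\|x\|^q+\eta|x|^q)^{1/q}$ lies between $\|x\|$ and $b\|x\|$. This norm satisfies (10) with some $\kappa>0$, and $L$-Lipschitz functions remain $L$-Lipschitz for it.

Property $\mathcal D_k(\beta,\tau)$ for the original norm implies $\mathcal D_k(\beta/b,\tau)$ for the new one. Each property $\mathcal D$ for the new norm implies the same property for the original one. Theorem 3.5 gives (ii) once $b$ and $\varepsilon$ are chosen with $(1-\varepsilon)\beta/b\ge\beta'$.

Now assume that (i) fails, and fix $k$ and $N$. Number the vertices $c\ne o$ of $T_{k,N}$ by $n(c)=1,2,\dots$ in depth-first order. Take sequences (4) of sufficient length, and put
$$
J(a)=\sum_{o\ne c\preceq a}x_{n(c)} .
$$
Clearly $\|J(a)-J(b)\|\le d(a,b)$.

For $a\ne b$, let $m_a$ and $m_b$ be the lengths of the paths from their last common ancestor. We may name the vertices so that $m_b>0$ and all numbers on the path to $a$ precede those on the path to $b$. Let $i$ be the first number on the latter path. Then
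$$
\langle x_i^*,J(b)-J(a)\rangle=\tfrac34m_b,\qquad\langle x_1^*,J(b)-J(a)\rangle=\tfrac34(m_b-m_a).
$$
Thus $d(a,b)\le2m_b+|m_b-m_a|\le4\|J(a)-J(b)\|$.

Lemma 4.3 with $\lambda=4$ forces $M\ge\beta'N/4$. Since $N$ is arbitrary, no finite $M$ works. ∎

Letting the tolerance tend to zero gives an exact counterexample in a space where the convex theorem of [7] holds.

**Corollary 4.6 (Nontrivial type does not suffice).** *There is a Banach space of Rademacher type $2$ on which, for every $k$, some family of $2k$ $10$-Lipschitz scenarios has $\mathcal D_k(1/2,0)$ on the open unit ball, while (1), the local error bound and exact penalization of some linear objective all fail.*

*Proof.* Let $\mathbb X_0$ be James's nonreflexive space of type $2$ [11], and let $\mathbb X$ be its ultrapower along a free ultrafilter $\mathcal U$ on $\mathbb N$. Then $\mathbb X$ has type $2$.

Perform the last construction in $\mathbb X_0$ with $N=4n$. Denote the resulting functions by $h_i^n$, the embedding by $J_n$, and the first functional in (4) by $y_n^*$. For $x=[(x_n)]\in\mathbb X$, set
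$$
h_i(x)=\lim_{\mathcal U}\frac{h_i^n(nx_n)}n,\qquad\langle x^*,x\rangle=\lim_{\mathcal U}\langle y_n^*,x_n\rangle .
$$
The functions $h_i$ are $9$-Lipschitz, vanish at $0$ and have a nonnegative sum. The rescaled functions $h_i^n(n\,\cdot)/n$ have $\mathcal D_k(1,1/n)$ on the open unit ball. Choosing descent points coordinatewise shows that the $h_i$ have $\mathcal D_k(1,0)$.

Fix a $k$-element set $A$ and $t\in(0,1)$. Let $a_n$ be the vertex reached from $o$ by $\lfloor tn\rfloor$ edges labelled $A$, followed by $\lfloor tn\rfloor$ edges labelled with the complement of $A$. All $h_i^n$ vanish at $J_n(a_n)$. Hence $y_t=[(J_n(a_n)/n)]$ satisfies
$$
\Phi(y_t)=0,\qquad\|y_t\|\le2t,\qquad\langle x^*,y_t\rangle=\tfrac32t .
$$
Apply Remark 2 with $\gamma=1/4$. As before, the new supremum is least at $0$, which excludes (1). ∎

**Remark 4.** One case is not decided here. Theorem 4.5 concerns tests that admit a tolerance, and Corollary 4.6 passes to an ultrapower. We do not know whether tests of fixed length with $\tau=0$ suffice in reflexive spaces that have nontrivial type but are not superreflexive.
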